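# A Sharp Transition between Feature Selection and Interpolation for the Penalized Tensor Product Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning the weights of a tensor product kernel is a flexible way to select features without a parametric model. For the kernel $\prod_m(1+\lambda_mk_m)$ with a Lasso-type penalty on $\lambda$, existing theory shows that some local minimizer has the oracle property. In this paper, we determine what the global minimizers do, for both regression and classification. They undergo a sharp transition at the penalty level $R^*/\log(n\gamma_1)$, where $R^*$ is the Bayes risk and $\gamma_1$ is the ridge parameter. Above this level, they attain the Bayes risk, and they select exactly the important features if the loss is smooth and the other features are independent of the signal. Below it, which includes every polynomially decaying penalty, they spread weight over irrelevant features and drive the training loss to zero. Nevertheless, after scaling and truncation, the fitted function converges to the conditional mean, whichever loss is used. The proof rests on a generalization bound with leading constant one, which holds uniformly over diffuse kernel weights and allows dependent features in dimension as low as a multiple of $\log n$. Bounding the sum of the weights removes the transition.

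## 1. Introduction

Studies with many candidate biomarkers often seek a short list of predictive features without assuming linear or additive effects. One approach gives each feature a weight inside a kernel and estimates the weights together with the prediction function. The resulting criterion is not convex, so it matters which of its minimizers has good statistical properties.

Weighted kernels were used for selection by Allen (2013), and kernels built from all interactions were used by Bach (2009) and Agrawal and Broderick (2021). Yu, Wang and Zeng (2021) proposed penalizing the weights of $\prod_m(1+\lambda_mk_m)$, a kernel of the product-weight form studied by Sloan and Woźniakowski (1998). They showed that an oracle local minimizer exists when the penalty decays polynomially in $n$. For kernels whose weights rescale the inputs, Jordan, Liu and Ruan (2021) found that noise features can be removed without any penalty, and Ruan, Liu and Jordan (2025) proved exact selection by global minimizers of the population criterion. Darges and Weidensager (2026) learned the weights of a normalized product kernel from noiseless data. However, none of these results describes the global minimizers of the penalized sample criterion for the product kernel. Its diagonal can grow exponentially with the penalty paid, which does not happen for normalized kernels.

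A separate literature studies predictors that interpolate noisy data and remain consistent (Bartlett et al., 2020). The kernel results typically take a fixed kernel in dimension polynomial in $n$ (Liang and Rakhlin, 2020; Mei, Misiakiewicz and Montanari, 2022), or a kernel with a spike added by design (Haas et al., 2023). Medvedev, Vardi and Srebro (2024) reached dimension $\exp(\sqrt{\log n})$ under a Gaussian universality ansatz. Koehler et al. (2021) and Zhou et al. (2021) derived consistency from generalization bounds with leading constant one, assuming Gaussian features. Barzilai and Shamir (2026) treated linear interpolation in general norms with independent sub-Gaussian coordinates. These results do not apply to a nonlinear kernel whose many weights are learned from the sample being interpolated.

In this paper, we show that the criterion of Yu, Wang and Zeng has exactly two competing kinds of solution. One is sparse and pays the Bayes risk. The other interpolates and pays about $\log(n\gamma_1)$ units of penalty. We compute both costs to within $o(1)$ units and show that no intermediate solution is optimal. The interpolating solution builds a spike out of irrelevant features, and it estimates the conditional mean even when the loss targets something else. Shamir (2023) found related biases of interpolation in linear models. We borrow the split of a kernel into a smooth part and a spike, and the route from a constant-one bound to consistency, from the work above. Our new tool is a martingale version of the split, which allows dependent features and holds simultaneously for all diffuse weights.

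Section 2 gives the criterion and an identity that explains the transition. Section 3 proves two theorems about the kernel spaces and states the main theorem. Section 4 applies it to specific tunings and losses, and Section 5 discusses its scope. The main theorem is proved in the Appendix.

## 2. Method

Let $(\mathbf X_i,Y_i)$, $i\le n$, be independent copies of $(\mathbf X,Y)$, where $\mathbf X=(X_1,\dots,X_p)$, $p=p_n$ and $|Y|\le B$. We write $\mathbf P_n$ for the empirical measure, and $\|\cdot\|_n$ and $\|\cdot\|_P$ for the empirical and population $L_2$ norms. Let $[u]$ be the truncation of $u$ to $[-B,B]$. The positive constants $c,C$ do not depend on $n$ and may change between lines.

Let $k(x,y)=\exp\{-(x-y)^2/2\sigma_n^2\}$, and let $(\mathcal H_\lambda,\|\cdot\|_\lambda)$ be the reproducing kernel Hilbert space (RKHS) of
$$\kappa_\lambda(\mathbf x,\mathbf x')=\prod_{m=1}^p\{1+\lambda_mk(x_m,x_m')\}.$$
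For tuning parameters $\gamma_1,\gamma_2$ depending on $n$, and any fixed $M>0$, we minimize
$$L_n(\lambda,f)=\mathbf P_nl(Y,f)+\gamma_1\|f\|_\lambda^2+\gamma_2\|\lambda\|_1,\qquad \lambda\in[0,M]^p,\quad f\in\mathcal H_\lambda. \tag{1}$$

**Remark 1.** Yu, Wang and Zeng use the penalty $\sum_m\lambda_mI(\lambda_m<M/2)$, with $M=10^5$ in their simulations. Taken literally, this makes $M\mathbf 1$ a global minimizer for every data set, because its penalty is zero and $\kappa_{M\mathbf 1}-\kappa_\lambda$ is positive semidefinite. The question is nontrivial in the region where their penalty equals the Lasso, which is the case in (1).

We consider two families of losses.

* A *regression loss* is $l(y,u)=\psi(y-u)$, where $\psi$ is finite and convex, $\psi(0)=0$, and $\psi(u)\ge cu^2$ on $[-1,1]$. Examples are the squared, Huber and quantile losses. We set $b=1$.
* A *classification loss* is $l(y,u)=\psi(yu)$, where $y=\pm1$ and $\psi(u)=e^{-u}$ or $\log(1+e^{-u})$. We set $b=\log(1/\gamma_2)$.

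Let $R(f)=El(Y,f(\mathbf X))$, with minimum $R^*$. Put $\eta(\mathbf X)=E(Y\mid\mathbf X)$ and $v=\|Y-\eta\|_P^2$.

For a weight vector $\lambda$, write
$$t=\|\lambda\|_1,\qquad D=\prod_m(1+\lambda_m),\qquad \lambda^S=\prod_{m\in S}\lambda_m,\qquad N_\lambda(f)=D\|f\|_\lambda^2/n .$$
Let $k(x,y)=\langle\phi(x),\phi(y)\rangle$ and $\phi_S(\mathbf x)=\bigotimes_{m\in S}\phi(x_m)$. The vector $\Phi(\mathbf x)=D^{-1/2}(\sqrt{\lambda^S}\phi_S(\mathbf x))_S$ has norm one, and
$$N_\lambda(f)=\min\{\|w\|^2/n:\ f=\langle w,\Phi\rangle\}.$$
The numbers $\lambda^S/D$ form the law of a random set with independent memberships. It follows that, for $0\le a\le1$,
$$\sum_S\lambda^Sa^{|S|}(1+|S|)\le(1+t)e^{at},\qquad \sum_S\lambda^S(1+|S|)^2\le2(1+t)^2D. \tag{2}$$

Define
$$T=\log\frac{n\gamma_1b^2v}{\gamma_2},\qquad \bar\lambda=e^{T/(p+1)}-1,\qquad \Lambda_n=1+(p+1)\bar\lambda .$$
For $f\ne0$, put $z_0=\gamma_1\|f\|_\lambda^2/\{\gamma_2(1+\bar\lambda)\}$ and $z_m=(1+\lambda_m)/(1+\bar\lambda)$. Then $\prod_{m=0}^pz_m=N_\lambda(f)/(b^2v)$. With $h(z)=z-1-\log z\ge0$, this gives the identity
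$$\frac{L_n(\lambda,f)}{\gamma_2}-\Lambda_n=\frac{\mathbf P_nl(Y,f)}{\gamma_2}+(1+\bar\lambda)\Big\{\log\frac{N_\lambda(f)}{b^2v}+\sum_{m=0}^ph(z_m)\Big\}. \tag{3}$$
We will see that, for diffuse weights, fitting the noise forces $N_\lambda(f)$ to be at least about $b^2v$. The last term of (3) then acts as a quadratic penalty centered at $\bar\lambda\mathbf 1$. Among interpolating fits, the Lasso therefore favors spreading the weights.

## 3. Theoretical Properties

We first study $\mathcal H_\lambda$ for diffuse weights. Theorem 1 bounds the norm needed to interpolate, and Theorem 2 bounds the risk in terms of the same norm. Our only assumption on the features is that, for some $\mu\in(0,1)$,
$$\|a_m(\mathbf x)\|\le\mu\ \text{ for all } m,\mathbf x,\qquad\text{where } a_m(\mathbf x)=E\{\phi(X_m)\mid X_1=x_1,\dots,X_{m-1}=x_{m-1}\}. \tag{4}$$
Here $\|a_m\|^2$ is the mean of $k$ at two conditionally independent draws of $X_m$. For bounded $\sigma_n$, condition (4) thus holds whenever the conditional densities are uniformly bounded. This includes every Gaussian design whose covariance eigenvalues are bounded away from zero.

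Fix $\tau\in(0,1)$ and put $c_0=(1-\mu)\tau/32$. In Theorems 1 and 2, $T$ may be any number in $[\tau\log n,\,2\log n]$. Let
$$\mathcal D_n=\{\lambda\ge0:\ T/2\le\|\lambda\|_1\le2T,\ \ \|\lambda\|_2^2\le\theta\|\lambda\|_1\},$$
where $\theta=\theta(\mu,\tau)>0$ is a small constant chosen in the proofs. This set contains $(T/p)\mathbf 1$ once $p\ge T/\theta$.

**Theorem 1.** *Assume (4), and let $\lambda\in\mathcal D_n$ be nonrandom. With probability tending to one, for every $y\in\mathbb R^n$ there is $f\in\mathcal H_\lambda$ such that $f(\mathbf X_i)=y_i$ for all $i$ and*
$$N_\lambda(f)\le(1+n^{-c})\,n^{-1}\sum_iy_i^2 .$$

*Proof.* Let $\xi_m(\mathbf x)=\phi(x_m)-a_m(\mathbf x)$, so that $\|\xi_m\|\le2$. Expand
$$\bigotimes_{m\in S}(a_m+z\xi_m)=\sum_jz^j\phi_S^{(j)},\qquad \Phi^{(j)}=D^{-1/2}\big(\sqrt{\lambda^S}\phi_S^{(j)}\big)_S .$$
Set
$$r_0=\frac{1-\mu}4,\qquad \beta=\mu+2r_0<1,\qquad \omega=\frac{1-\beta^2}8,\qquad d=\Big\lfloor\frac{\omega T}{2\log(1/r_0)}\Big\rfloor .$$
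We split $\Phi=\Theta+\Psi$, where $\Theta=\sum_{j\le d}\Phi^{(j)}$ and $\Psi=\sum_{j>d}\Phi^{(j)}$.

We first show that $\Theta$ is short. Cauchy's estimate on the circle $|z|=r_0$ gives
$$\Big\|\sum_{j\le d}\phi_S^{(j)}(\mathbf x)\Big\|\le2r_0^{-d}\beta^{|S|}\le2e^{\omega T/2}\beta^{|S|}. \tag{5}$$
If $\theta\le1-\beta^2$, then $\log D\ge t-\|\lambda\|_2^2/2$ implies $e^{\beta^2t}/D\le e^{-2\omega T}$. Hence
$$\|\Theta(\mathbf x)\|^2\le4e^{-\omega T}\le4n^{-\omega\tau}\quad\text{for all }\mathbf x. \tag{6}$$

Next we show that the values of $\Psi$ at different points are nearly orthogonal. For a pair $(\mathbf x,\mathbf x')$, with primes denoting evaluation at $\mathbf x'$, define
$$u_m^1=\langle\xi_m,a_m'\rangle,\qquad u_m^2=\langle a_m,\xi_m'\rangle,\qquad u_m^3=\langle\xi_m,\xi_m'\rangle .$$
Each is bounded by 4. Choose $r_1\ge2$ with $\omega\log r_1\ge(12+8/\tau)\log(1/r_0)$, so that $r_1^{d+1}\ge e^{6T}n^4$. Put $\delta=1/(3r_1^2)$. Call the pair *good* if
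$$\Big|\sum_m\lambda_mu_m^\iota\Big|\le\delta t\quad\text{for }\iota=1,2,3,$$
and *bad* otherwise.

The generating function of the inner products factorizes as
$$\sum_{j,j'}z^j{z'}^{j'}\langle\Phi^{(j)}(\mathbf x),\Phi^{(j')}(\mathbf x')\rangle=D^{-1}\prod_m(1+\lambda_m\chi_m),$$
where $\chi_m=\langle a_m,a_m'\rangle+zu_m^1+z'u_m^2+zz'u_m^3$. For $|z|=|z'|=r_1$ we have $|\chi_m|\le9r_1^2$. Take $\theta\le1/(41r_1^4)$ and use $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$. For a good pair, the product then has modulus at most
$$\exp(t+3r_1^2\delta t+41r_1^4\theta t)\le e^{6T}.$$
Its $(j,j')$ coefficient is therefore at most $e^{6T}r_1^{-j-j'}$ in modulus. Summing over $j>d$ gives
$$|\langle\Psi(\mathbf x),\Phi(\mathbf x')\rangle|\le4n^{-4},\qquad|\langle\Psi(\mathbf x),\Psi(\mathbf x')\rangle|\le4n^{-4}\qquad\text{for good pairs}. \tag{7}$$

For independent $\mathbf X$ and $\mathbf X'$, each sequence $(u_m^\iota)_m$ consists of martingale differences. If $\theta\le\delta^2\tau/512$, Azuma's inequality gives
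$$P\{(\mathbf X,\mathbf X')\text{ is bad}\}\le6\exp\{-\delta^2t^2/(32\|\lambda\|_2^2)\}\le6n^{-8}. \tag{8}$$
So all sample pairs are good with probability tending to one. By (6) and (7), the matrices
$$\mathbf A=\big(\langle\Phi(\mathbf X_i),\Psi(\mathbf X_j)\rangle\big)_{ij}\quad\text{and}\quad\big(\langle\Psi(\mathbf X_i),\Psi(\mathbf X_j)\rangle\big)_{ij}$$
are then within $Cn^{-\omega\tau/2}$ of the identity in operator norm. The function $f=\langle w,\Phi\rangle$ with $w=\sum_j(\mathbf A^{-1}y)_j\Psi(\mathbf X_j)$ has the required properties. ∎

When $\lambda$ depends on the data, it can favor features on which two observations agree, and bad pairs can occur. The next proof shows that removing $O(\log p)$ observations always eliminates them. Let $\ell(u)=\min(|u|,2B)$.

**Theorem 2.** *Assume (4) and $\log p\le n^{c_0}$. With probability tending to one, simultaneously for all $\lambda\in\mathcal D_n$ and $f\in\mathcal H_\lambda$,*
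$$\|Y-[f]\|_P\le\|\ell(Y-f)\|_n+N_\lambda(f)^{1/2}+n^{-c}.$$

*Proof.* The left side is at most $2B$, so we may assume that $f=\langle w,\Phi\rangle$ with $\|w\|^2=nN_\lambda(f)\le4B^2n$. Write $f=f_\Theta+f_\Psi$, where $f_\Theta=\langle w,\Theta\rangle$ and $f_\Psi=\langle w,\Psi\rangle$.

*Step 1: $f_\Psi$ in the population.* Bounding the operator norm of $E\,\Psi\otimes\Psi$ by its Hilbert–Schmidt norm, and using (6)–(8), we get
$$\|f_\Psi\|_P^2\le\|w\|^2\{E\langle\Psi(\mathbf X),\Psi(\mathbf X')\rangle^2\}^{1/2}\le Cn^{-3}.$$

*Step 2: $f_\Psi$ in the sample.* Put $K=1280/\delta^2$, $s=\lceil K\log n\rceil$ and $H=\lceil K\log p\rceil$. A *configuration* consists of $H$ disjoint pairs of sample indices, each with a type $\iota\in\{1,2,3\}$ and a sign. Let $W_m$ be the sum of the corresponding $H$ signed values of $u_m^\iota$, so that $|W_m|\le4H$.

For a set $U$ of at most $s$ features, $\sum_{m\in U}W_m$ is a sum of at most $sH$ martingale differences bounded by 4. Hence
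$$P\Big(\sum_{m\in U}W_m>\delta sH/2\Big)\le e^{-\delta^2sH/128}.$$
The number of choices of the configuration and of $U$ is at most $(6n^2)^H(p+1)^s\le e^{5sH/K}=e^{\delta^2sH/256}$. With probability tending to one, none of these events occurs.

Now take any $\lambda\in\mathcal D_n$ and let $\nu=\lambda/t$. If $\theta\le\delta\tau/(32K)$, the coordinates with $\nu_m>1/s$ have total mass at most
$$s\|\nu\|_2^2\le4K\theta/\tau\le\delta/8 .$$
They contribute at most $\delta H/2$ to $\sum_m\nu_mW_m$. The rest of $s\nu$ lies in $[0,1]^p$ and has sum at most $s$. It is thus a convex combination of indicators of sets of size at most $s$, and these coordinates also contribute at most $\delta H/2$.

Therefore $\sum_m\nu_mW_m\le\delta H$ for every configuration, which rules out $H$ disjoint bad pairs. Remove a maximal family of disjoint bad pairs. All remaining pairs are good, so by (6) and (7) the remaining Gram matrix of $\Psi$ has norm at most $1+Cn^{-\omega\tau/2}$. It follows that
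$$\|\ell(f_\Psi)\|_n^2\le(1+Cn^{-\omega\tau/2})N_\lambda(f)+8B^2H/n\le N_\lambda(f)+n^{-c}.$$

*Step 3: uniform convergence for $f_\Theta$.* For independent centered Hilbert-valued $U_i$ with $\|U_i\|\le c_i$, the bounded differences inequality gives
$$P\Big\{\Big\|\sum_iU_i\Big\|>(1+u)\Big(\sum_ic_i^2\Big)^{1/2}\Big\}\le e^{-u^2/2}. \tag{9}$$
Let $\epsilon_i$ be Rademacher signs, and let $g_S$ be fixed maps with $\|g_S\|\le a^{|S|}$, where $0<a\le1$. There are at most $p^j$ sets of size $j$. By (9) and a union bound,
$$V=\max_S\frac{\|\sum_i\epsilon_ig_S(\mathbf X_i)\|^2}{na^{2|S|}(1+|S|)}$$
satisfies $EV\le C\log p$. By (2), for all $\lambda$ at once,
$$\sum_S\lambda^S\Big\|\sum_i\epsilon_ig_S(\mathbf X_i)\Big\|^2\le nV(1+t)e^{a^2t}. \tag{10}$$

The maps in (5) do not depend on $\lambda$. Applying (10) to them with $a=\beta$ shows that the class of all $f_\Theta$ has Rademacher complexity at most $C(Te^{-\omega T}\log p)^{1/2}$. This is at most $n^{-c}$, since $c_0\le\omega\tau/2$. As $\ell^2$ is bounded and Lipschitz, symmetrization, contraction (Ledoux and Talagrand, 1991) and Markov's inequality give
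$$\sup\big|\,\|\ell(Y-f_\Theta)\|_P^2-\|\ell(Y-f_\Theta)\|_n^2\,\big|\le n^{-c}$$
with probability tending to one.

Finally, $\ell$ is subadditive and $|Y-[f]|\le\ell(Y-f)$. Steps 1 and 3 yield
$$\|Y-[f]\|_P\le\|\ell(Y-f_\Theta)\|_n+n^{-c}\le\|\ell(Y-f)\|_n+\|\ell(f_\Psi)\|_n+n^{-c},$$
and Step 2 completes the proof. ∎

We now turn to the minimizers of (1). Let $A=\{1,\dots,q\}$ index the important features, with $q$ fixed. Let $(\mathcal H_A,\|\cdot\|_A)$ be the space with weights $\mathbf 1_A$. We use the following conditions.

**(C1)** Condition (4) holds, $p/\log n\to\infty$, and $\log p\le n^{c_0}$.

**(C2)** The law of $(\mathbf X_A,Y)$ is fixed, $Y$ is independent of $\mathbf X$ given $\mathbf X_A$, and $v>0$. The loss is a regression or classification loss, and $R^*$ is attained by a function $f_0(\mathbf X_A)$ with $|f_0|\le B$.

**(C3)** $\gamma_1\le\gamma_2\to0$ and $n\gamma_1\gamma_2\ge n^\tau$.

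**(C4)** There are $f_n,\eta_n\in\mathcal H_A$, with $f_n$ uniformly bounded, and positive numbers $\Delta_n\to0$, such that
$$R(f_n)-R^*+\gamma_1\|f_n\|_A^2=o(\gamma_2),\qquad\|\eta_n-\eta\|_P^2+\gamma_1b^2\|\eta_n\|_A^2/\gamma_2\le\Delta_n .$$

**(C5)** The vector $\mathbf X_{A^c}$ is independent of $(\mathbf X_A,Y)$, and $\psi$ has a Lipschitz derivative. For each $j\in A$, the infimum of $R$ over functions of $\mathbf X_{A\setminus\{j\}}$ exceeds $R^*$.

Conditions (C1) and (C3) imply that $\tau\log n\le T\le2\log n$ for large $n$. They also give $\bar\lambda\to0$, $\Lambda_n/T\to1$ and $n^{-1/2}=o(\gamma_2)$. Condition (C4) concerns approximation in the fixed dimension $q$, and we verify it for Lipschitz functions in Section 4. Condition (C5) is used only for exact selection.

**Theorem 3.** *Assume (C1)–(C4), and let $(\widehat\lambda,\widehat f)$ be any global minimizer of (1). All limits below are in probability.*

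*(a) $L_n(\widehat\lambda,\widehat f)=\min\{R^*,\gamma_2\Lambda_n\}+o_P(\gamma_2)$.*

*(b) If $\liminf(\Lambda_n-R^*/\gamma_2)>0$, then*
$$\|\widehat\lambda\|_1\to0,\qquad\mathbf P_nl(Y,\widehat f)\to R^*,\qquad R([\widehat f])\to R^* .$$
*If (C5) also holds, then $\{m:\widehat\lambda_m>0\}=A$ with probability tending to one.*

*(c) If $\limsup(\Lambda_n-R^*/\gamma_2)<0$, then*
$$\|\widehat\lambda\|_1/T\to1,\qquad\mathbf P_nl(Y,\widehat f)=o_P(\gamma_2),\qquad\|\widehat\lambda-\bar\lambda\mathbf 1\|_2^2+\big\|[\widehat f/b]-\eta\big\|_P^2\to0 .$$
*For a regression loss, the last sum is $O_P(\rho_n)$, where $\rho_n=\Delta_n^{1/(q+2)}+\gamma_2+n^{-c}$.*

*(d) Let $1\le t_n\le(\tau/2)\log n$. Whatever the sign of $\Lambda_n-R^*/\gamma_2$, any minimizer of (1) subject to $\|\lambda\|_1\le t_n$ satisfies the conclusions of (b).*

To first order, the transition occurs at
$$\gamma_2=\frac{R^*}{\log(n\gamma_1)} .$$
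This value does not involve the bandwidth, the dimension or the dependence among the features. Parts (b) and (c) locate the transition within a window of width $o(1/\log^2n)$, across which the training loss jumps from $R^*$ to zero. The constraint in (d) is inactive with probability tending to one, so an oracle local minimizer persists under (C5). In the regime of (c), it is no longer the global minimizer.

## 4. Application

Suppose that $\mathbf X_A$ is bounded and that $f_0$ and $\eta$ are Lipschitz. Take $\sigma_n=n^{-\alpha_1}$ and $\gamma_1=n^{-\alpha_2}$, where $0<q\alpha_1<\alpha_2<1$.

Extend $f_0$ to a compactly supported Lipschitz function on $\mathbb R^q$, and let $f_n$ be its convolution with the $N(0,\sigma_n^2I)$ density. Then $\|f_n-f_0\|_\infty\le C\sigma_n$, and Young's inequality gives
$$\|f_n\|_A^2\le(2\pi\sigma_n^2)^{-q}\iint f_0(\mathbf x)f_0(\mathbf y)\prod_{m\le q}k(x_m,y_m)\,d\mathbf x\,d\mathbf y\le C\sigma_n^{-q}.$$
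The same construction applies to $\eta$. Thus (C3) and (C4) hold in both cases below, for a suitable $\tau$ and with $\Delta_n\le n^{-c}$.

**Corollary 1.** *In this setting, assume (C1) and (C2).*

*(i) Let $\gamma_2=a/\log n$. The conclusions of Theorem 3(b) hold if $a>R^*/(1-\alpha_2)$, and those of Theorem 3(c) hold if $a<R^*/(1-\alpha_2)$.*

*(ii) Let $\gamma_2=n^{-\alpha_3}$ with $0<\alpha_3<\min(\alpha_1,\ \alpha_2-q\alpha_1,\ 1-\alpha_2)$. Then the conclusions of Theorem 3(c) hold. For a regression loss, with probability tending to one, every global minimizer selects at least $\min(p,n^c)$ features.*

*Proof.* We have $\gamma_2\Lambda_n\to a(1-\alpha_2)$ in (i), and $\gamma_2\Lambda_n\to0$ in (ii). For the count, Theorem 3(c) gives $\|\widehat\lambda-\bar\lambda\mathbf 1\|_2\le n^{-c'}$ for some $c'>0$, with probability tending to one. If $p\le n^{c'}$, then $\bar\lambda\ge T/(p+1)>n^{-c'}$, so every weight is positive. Otherwise, the number of positive weights is at least
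$$\frac{\|\widehat\lambda\|_1^2}{\|\widehat\lambda\|_2^2}\ge\frac{\|\widehat\lambda\|_1^2}{(\sqrt p\,\bar\lambda+n^{-c'})^2}\ge\{1-o_P(1)\}n^{c'}.$$
Any $c<c'$ therefore works. ∎

The choice $\alpha_1=1/(4q+8)$, $\alpha_2=1/2$, $\alpha_3=\alpha_1/4$ satisfies both (ii) and the tuning conditions of Yu, Wang and Zeng. Under this tuning, when $\log n\ll p\le n^c$, the global minimizer of the Lasso criterion selects every feature.

The effect on prediction in the regime of Theorem 3(c) depends on the loss.

* For the squared loss, $[\widehat f]$ attains the Bayes risk. Its limiting prediction error is the same on both sides of the transition, although the selected sets are very different.
* For a quantile loss, $[\widehat f]$ converges to the conditional mean. It is inconsistent for the conditional quantile whenever the two differ.
* For the exponential and logistic losses, $\operatorname{sign}(\widehat f)$ attains the Bayes misclassification rate. However, $R(\widehat f)\to\infty$ unless $\eta\equiv0$, because $b\to\infty$ and $P(Y\eta<0)>0$.

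## 5. Discussion

We have characterized the global minimizers of the Lasso-penalized tensor product kernel criterion. The transition arises because weights with sum $t$ can multiply the diagonal of the kernel by nearly $e^t$, so that interpolation has only a logarithmic price. Theorem 3(d) gives a simple remedy, which is to bound the sum of the weights in addition to each weight. Every coordinate update then remains a convex problem on an interval.

Our results are asymptotic, and they do not say which minimizer a given algorithm reaches. We have not treated $p=O(\log n)$, $\log p>n^{c_0}$, or bandwidths so large that (4) fails. The transition is proved for dependent features and for all the losses in Section 2. Exact selection above it is proved only under (C5), which excludes the exponential and quantile losses and dependence between important and unimportant features.

## Appendix: Proof of Theorem 3

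Inequalities below hold with probability tending to one. The events and remainder terms do not depend on which minimizer is chosen. We use repeatedly that, for $0<a\le1$,
$$\|g\|_\lambda^2\le a^{-q}\|g\|_A^2\quad\text{whenever }\min_{m\le q}\lambda_m\ge a. \tag{11}$$
This holds because $\kappa_\lambda-a^q\kappa_{\mathbf 1_A}$ is positive semidefinite.

### A.1 Correlation with noise

**Lemma 1.** *Let $\zeta=\zeta(\mathbf X,Y)$ be bounded by a constant, with $E(\zeta\mid\mathbf X)=0$. With probability tending to one, for all $\lambda$ with $t\le4\log n$ and all $f\in\mathcal H_\lambda$,*
$$|\mathbf P_n\zeta f|\le\frac{\|f\|_\lambda}{\sqrt n}\Big\{(\|\zeta\|_P+n^{-1/8})D^{1/2}+C(\log n\log p)^{1/2}e^{\mu t/2}\Big\}.$$

*Proof.* We use the inequality of Bousquet (2002). Let $Z$ be the supremum of $\sum_ig(\mathbf X_i,Y_i)$ over a countable class of centered functions with $|g|\le a$ and $Eg^2\le s^2$. Then
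$$P\big\{Z>EZ+\sqrt{2x(ns^2+2aEZ)}+ax/3\big\}\le e^{-x}.$$

Apply this to $Z_S=\|\sum_i\zeta_i\phi_S(\mathbf X_i)\|$, for which $EZ_S\le\sqrt n\|\zeta\|_P$. Given the earlier coordinates of independent $\mathbf X$ and $\mathbf X'$, the mean of $k(X_m,X_m')$ is $\langle a_m,a_m'\rangle\le\mu^2$. Since $0\le k\le1$, successive conditioning gives
$$E\langle\phi_S(\mathbf X),\phi_S(\mathbf X')\rangle^2\le\mu^{2|S|}.$$
By the Hilbert–Schmidt bound, we may take $s^2=C\mu^{|S|}$.

Let $x_S=2(1+|S|)\log p$, so that $\sum_Se^{-x_S}\le2p^{-2}$. Outside an event of that probability, for all $S$,
$$Z_S\le\sqrt n\|\zeta\|_P+C(n\mu^{|S|}x_S)^{1/2}+Cn^{1/4}x_S .$$
Now $|\mathbf P_n\zeta f|\le n^{-1}\|f\|_\lambda(\sum_S\lambda^SZ_S^2)^{1/2}$. The claim follows from Minkowski's inequality, (2), and $\log n\log p=o(n^{1/8})$. ∎

Since $f_0$ minimizes the conditional risk, the left and right derivatives of $l(Y,\cdot)$ at $f_0$ have nonpositive and nonnegative conditional means, respectively. A convex combination of them, with weights depending on $\mathbf X_A$, is a bounded subgradient $\zeta_0$ with $E(\zeta_0\mid\mathbf X)=0$. Define
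$$G(f)=l(Y,f)-l(Y,f_0)-\zeta_0(f-f_0)\ge0 .$$
Then, with a remainder that does not depend on $f$,
$$\mathbf P_nl(Y,f)=R^*+\mathbf P_n\zeta_0f+\mathbf P_nG(f)+O_P(n^{-1/2}). \tag{12}$$
Note also that $R^*>0$ under (C2).

### A.2 The constrained problem

Evaluate (1) at $(a\mathbf 1_A,f_n)$, with $a\to0$ slowly. By (C4) and (11),
$$\min_{\|\lambda\|_1\le1,\ f}L_n(\lambda,f)\le R^*+o_P(\gamma_2). \tag{13}$$
For $t\le(\tau/2)\log n$, Lemma 1 and (C3) give
$$|\mathbf P_n\zeta_0f|\le\frac{\gamma_1}2\|f\|_\lambda^2+\frac{Cn^{\tau/2}\log n\log p}{n\gamma_1}=\frac{\gamma_1}2\|f\|_\lambda^2+o(\gamma_2).$$
By (12), uniformly over these $\lambda$ and over $f\in\mathcal H_\lambda$,
$$\mathbf P_nl(Y,f)+\gamma_1\|f\|_\lambda^2\ge R^*+\mathbf P_nG(f)+\frac{\gamma_1}2\|f\|_\lambda^2-o_P(\gamma_2). \tag{14}$$

Let $(\widetilde\lambda,\widetilde f)$ be a minimizer as in (d). Comparing (13) and (14) shows that $\gamma_2\|\widetilde\lambda\|_1$, $\gamma_1\|\widetilde f\|_{\widetilde\lambda}^2$ and $\mathbf P_nG(\widetilde f)$ are all $o_P(\gamma_2)$. It also shows that
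$$L_n(\widetilde\lambda,\widetilde f)=R^*+o_P(\gamma_2). \tag{15}$$
In particular, $\|\widetilde\lambda\|_1\to0$ and $\mathbf P_nl(Y,\widetilde f)\to R^*$.

By convexity, $G([f])\le G(f)$, and $G([f])$ is a bounded Lipschitz function of the value of $f$. By (10) with $g_S=\phi_S$, the class $\{f:\|\lambda\|_1\le1,\ \gamma_1\|f\|_\lambda^2\le1\}$ has Rademacher complexity at most $C\{\log p/(n\gamma_1)\}^{1/2}\to0$. Symmetrization and contraction then give
$$R([\widetilde f])-R^*=\int G([\widetilde f])\,dP\le\mathbf P_nG(\widetilde f)+o_P(1)\to0 .$$

### A.3 Exact selection

Assume (C5). If $\widetilde\lambda_j=0$ for some $j\in A$, then $[\widetilde f]$ does not depend on $X_j$. Conditioning on the independent block $\mathbf X_{A^c}$ shows that its risk exceeds $R^*$ by a constant. This contradicts A.2, so all of $A$ is selected.

To exclude the other features, define
$$J(\lambda)=\min_f\{\mathbf P_nl(Y,f)+\gamma_1\|f\|_\lambda^2\},$$
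and let $\mathbf K_\lambda$ be the kernel matrix. For $\|\lambda\|_1\le1$, write $\lambda^0=(\lambda_A,0)$ and $s=\|\lambda_{A^c}\|_1$. Let $f^0$ attain $J(\lambda^0)$. We claim that, simultaneously for all such $\lambda$,
$$J(\lambda^0)-J(\lambda)\le Cs\Big\{\gamma_1\|f^0\|_{\lambda^0}^2+\frac{\log(np)}{n\gamma_1}\Big\}. \tag{16}$$

Let $g_i$ be the derivative of $l(Y_i,\cdot)$ at $f^0(\mathbf X_i)$, and put $Q(\lambda)=g^\top\mathbf K_\lambda g$. Stationarity gives
$$f^0=-(2n\gamma_1)^{-1}\sum_ig_i\kappa_{\lambda^0}(\cdot,\mathbf X_i),\qquad Q(\lambda^0)=4n^2\gamma_1^2\|f^0\|_{\lambda^0}^2 .$$
Replacing each loss by its tangent at $f^0(\mathbf X_i)$ gives a lower bound for $J(\lambda)$ that is exact at $\lambda^0$. Hence
$$J(\lambda^0)-J(\lambda)\le\frac{Q(\lambda)-Q(\lambda^0)}{4n^2\gamma_1}. \tag{17}$$

We need two properties of $g$. First, $\psi'^2\le C\psi$, because $\psi\ge0$ has a Lipschitz derivative. Since $\mathbf P_nl(Y,f^0)\le\mathbf P_nl(Y,0)$, it follows that $\|g\|_2^2\le Cn$.

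Second, $g$ is Lipschitz in $\lambda_A$. Let two values $\lambda_A,\lambda_A'\in[0,1]^q$ have gradients $g,g'$, fitted vectors $\mathbf f,\mathbf f'$ and kernel matrices $\mathbf K,\mathbf K'$. The derivative of the loss is monotone and Lipschitz, and $\mathbf f=-\mathbf Kg/(2n\gamma_1)$ with $\mathbf K\succeq0$. Therefore
$$\|g-g'\|_2^2\le C(g-g')^\top(\mathbf f-\mathbf f')\le\frac C{n\gamma_1}\|g-g'\|_2\,\|\mathbf K-\mathbf K'\|_{\rm op}\,\|g'\|_2 .$$
As $\|\mathbf K-\mathbf K'\|_{\rm op}\le Cn\|\lambda_A-\lambda_A'\|_\infty$ and $n\gamma_1\ge1$, we obtain $\|g-g'\|_1\le Cn^2\|\lambda_A-\lambda_A'\|_\infty$.

For $U\subset A$ and nonempty $S\subset A^c$, let
$$V_{U,S}=\sum_ig_i\,\phi_U(\mathbf X_i)\otimes\{\phi_S(\mathbf X_i)-E\phi_S(\mathbf X)\}.$$
Given all the $(\mathbf X_{i,A},Y_i)$, the summands are independent and centered, with norms at most $2|g_i|$. Apply (9) with a union bound over $U$, $S$ and a grid of mesh $n^{-2}$ for $\lambda_A$. The Lipschitz bound extends the result off the grid, giving
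$$\|V_{U,S}\|^2\le Cn|S|\log(np)\quad\text{for all }U,\ S\text{ and }\lambda_A\in[0,1]^q .$$
Since $\|E\phi_S\|\le1$,
$$\begin{aligned}Q(\lambda)-Q(\lambda^0)&=\sum_{\emptyset\ne S\subset A^c}\ \sum_{U\subset A}\lambda^S\lambda^U\Big\|\sum_ig_i\,\phi_U(\mathbf X_i)\otimes\phi_S(\mathbf X_i)\Big\|^2\\&\le\sum_{\emptyset\ne S\subset A^c}\lambda^S\{2Q(\lambda^0)+Cn|S|\log(np)\}\\&\le Cs\{Q(\lambda^0)+n\log(np)\}.\end{aligned}$$
Together with (17), this proves (16).

Now take $\lambda=\widetilde\lambda$. By (14) and (15), the left side of (16) is at least $\gamma_1\|f^0\|_{\lambda^0}^2/2-o_P(\gamma_2)$. Since $s\to0$ and $\log(np)/(n\gamma_1)=o(\gamma_2)$, it follows that $\gamma_1\|f^0\|_{\lambda^0}^2=o_P(\gamma_2)$. The optimality of $\widetilde\lambda$ and (16) then give
$$\gamma_2s\le J(\lambda^0)-J(\widetilde\lambda)\le s\cdot o_P(\gamma_2).$$
Thus $s=0$ with probability tending to one. This completes (d).

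### A.4 An interpolating competitor

Put $a=\Delta_n^{1/(q+2)}$ and $\lambda^*=\bar\lambda\mathbf 1+a\mathbf 1_A$. Then $\|\lambda^*\|_1/T\to1$ and $\|\lambda^*\|_\infty\to0$. For large $n$, the vector $\lambda^*$ is therefore feasible and lies in $\mathcal D_n$. The corresponding diagonal $D^*$ satisfies
$$e^T/(1+\bar\lambda)\le D^*\le2^qe^T .$$
By (11) and (C4), $N_{\lambda^*}(\eta_n)\le Ca^{-q}\Delta_n=Ca^2$. Moreover, $\|Y-\eta_n\|_n\le\sqrt v+O_P(a+n^{-1/2})$.

Add to $\eta_n$ the interpolant of its residuals from Theorem 1. This gives a function $f^*$ with $f^*(\mathbf X_i)=Y_i$ and $N_{\lambda^*}(f^*)\le v+O_P(a+n^{-c})$. For any $f$, the lower bound on $D^*$ gives
$$\frac{L_n(\lambda^*,f)}{\gamma_2}\le\frac{\mathbf P_nl(Y,f)}{\gamma_2}+(1+\bar\lambda)\frac{N_{\lambda^*}(f)}{b^2v}+p\bar\lambda+qa .$$
For regression take $f=f^*$, whose loss is zero. For classification take $f=(b+\sqrt b)f^*$, whose loss is at most $\gamma_2e^{-\sqrt b}$. Writing $\widehat L$ for the global minimum, we obtain
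$$\widehat L/\gamma_2-\Lambda_n\le\begin{cases}O_P(\rho_n)&\text{for regression},\\ o_P(1)&\text{for classification}.\end{cases} \tag{18}$$

### A.5 Global minimizers with large total weight

In this subsection, $t$, $D$, $z_m$ and $N=N_{\widehat\lambda}(\widehat f)$ refer to a global minimizer, and $\widehat l=\mathbf P_nl(Y,\widehat f)$. All statements are made on the event
$$E_n=\{t>(\tau/2)\log n\}.$$

*The weights are diffuse.* By (18), $t\le T+o_P(T)$ and $\widehat L\le3\gamma_2\log n$. On $E_n$, the penalty $\gamma_2t$ is therefore at least $\tau\widehat L/6$. By (13),
$$\widehat l\le(1-\tau/6)\widehat L\le(1-\tau/6)R^*+o_P(1).$$
Then (12) forces $|\mathbf P_n\zeta_0\widehat f|\ge c$.

Next, $\gamma_1\|\widehat f\|_{\widehat\lambda}^2\le\widehat L$ and $b\le\log n$ give $\|\widehat f\|_{\widehat\lambda}^2/n\le Ce^{-T}\log^3n$. Lemma 1 yields
$$c\le CN+Ce^{\mu t-T}\log^4n\,\log p=CN+o_P(1).$$
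Thus $N\ge c$, and consequently $D\ge ce^T/\log^3n$. Since $\log D\le t$, both $t$ and $\log D$ equal $T+o_P(T)$. On $[0,M]$ we have $x-\log(1+x)\ge x^2/(2+2M)$, so
$$\|\widehat\lambda\|_2^2\le C(t-\log D)=o_P(T).$$
Hence $\widehat\lambda\in\mathcal D_n$.

Two further bounds follow. Lemma 1 with $\zeta=Y-\eta$ gives
$$\mathbf P_n(Y-\eta)\widehat f\le\sqrt N\,(\sqrt v+n^{-c}). \tag{19}$$
The identity (3), together with (18) and $N\ge c$, gives
$$\widehat l\le C\gamma_2(1+\log b). \tag{20}$$

*Regression.* Convexity implies $\psi(u)\ge c\min(u^2,|u|)$. Since $\widehat l\to0$ by (20), both $\mathbf P_n|Y-\widehat f|$ and $\|\ell(Y-\widehat f)\|_n$ are at most $C\widehat l^{1/2}$. Also, $\mathbf P_n(Y-\eta)Y=v+O_P(n^{-1/2})$. So (19) gives
$$\log(N/v)\ge-C\widehat l^{1/2}-O_P(n^{-c}).$$
Insert this in (3) and use $C\widehat l^{1/2}\le\widehat l/(2\gamma_2)+C^2\gamma_2/2$. The result is
$$\frac{\widehat L}{\gamma_2}-\Lambda_n\ge\frac{\widehat l}{2\gamma_2}+\sum_{m=0}^ph(z_m)-O_P(\rho_n). \tag{21}$$
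By (18), both $\widehat l/\gamma_2$ and $\sum_mh(z_m)$ are $O_P(\rho_n)$. In particular, $\|\ell(Y-\widehat f)\|_n=O_P(\rho_n)$, since $\gamma_2\le\rho_n$. Finally, (3) and (18) give $N\le v+O_P(\rho_n)$.

*Classification.* Both losses satisfy $(b-u)_+\le2e^b\psi(u)$ for all $u$. Put $U=Y\widehat f/b$. By (20),
$$\mathbf P_n(1-U)_+\le C(1+\log b)/b\to0 .$$
Let $W=1-Y\eta$. Since $\eta$ equals $\tanh f_0$ or $\tanh(f_0/2)$, we have $c\le W\le2$. Also $\mathbf P_nW\to v$. Therefore
$$b^{-1}\mathbf P_n(Y-\eta)\widehat f=\mathbf P_nWU\ge v+c\,\mathbf P_n(U-1)_+-o_P(1).$$
By (19), $N/(b^2v)\ge1-o_P(1)$, so (21) holds with remainder $o_P(1)$. By (18), both $\widehat l/\gamma_2$ and $\sum_mh(z_m)$ tend to zero.

In the other direction, (3) and (18) give $N/b^2\le v+o_P(1)$. The last display and (19) then force $\mathbf P_n(U-1)_+\to0$. Thus $\mathbf P_n|Y-\widehat f/b|=\mathbf P_n|1-U|\to0$, and so $\|\ell(Y-\widehat f/b)\|_n\to0$.

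*Weights and risk.* In both cases $\sum_mh(z_m)\to0$, so every $z_m$ is at most 2. Since $h(z)\ge(z-1)^2/4$ on $(0,2]$,
$$\|\widehat\lambda-\bar\lambda\mathbf 1\|_2^2\le C\sum_mh(z_m)\to0 .$$
Because $\widehat\lambda\in\mathcal D_n$, Theorem 2 applies to $\widehat f/b$ and gives
$$v+\big\|[\widehat f/b]-\eta\big\|_P^2=\big\|Y-[\widehat f/b]\big\|_P^2\le\Big\{\|\ell(Y-\widehat f/b)\|_n+\sqrt N/b+n^{-c}\Big\}^2\le v+o_P(1).$$
For regression, both remainders are $O_P(\rho_n)$. So on $E_n$ all the conclusions of (c) hold, and $\widehat L=\gamma_2\Lambda_n+o_P(\gamma_2)$ by (18) and (21).

### A.6 Conclusion

By (13) and (18),
$$\widehat L\le\min\{R^*,\gamma_2\Lambda_n\}+o_P(\gamma_2).$$
Off $E_n$, the global minimizer solves the problem in (d) with $t_n=(\tau/2)\log n$, so $\widehat L=R^*+o_P(\gamma_2)$ by (15). On $E_n$, we have $\widehat L=\gamma_2\Lambda_n+o_P(\gamma_2)$. This proves (a).

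Under the hypothesis of (b), the second value contradicts the upper bound. Hence $P(E_n)\to0$, and (b) follows from (d). Under the hypothesis of (c), the first value contradicts the upper bound. Hence $P(E_n)\to1$, and (c) follows from A.5. ∎

## References

Agrawal, R. and Broderick, T. (2021). The SKIM-FA kernel: high-dimensional variable selection and nonlinear interaction discovery in linear time. arXiv:2106.12408.

Allen, G. I. (2013). Automatic feature selection via weighted kernels and regularization. *Journal of Computational and Graphical Statistics* 22, 284–299.

Bach, F. (2009). High-dimensional non-linear variable selection through hierarchical kernel learning. arXiv:0909.0844.

Bartlett, P. L., Long, P. M., Lugosi, G. and Tsigler, A. (2020). Benign overfitting in linear regression. *Proceedings of the National Academy of Sciences* 117, 30063–30070.

Barzilai, D. and Shamir, O. (2026). Benign overfitting for general norms and distributions. arXiv:2609.33675.

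Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique* 334, 495–500.

Darges, J. E. and Weidensager, L. (2026). A weighted kernel method for approximation that adapts to learned multivariable structure. arXiv:2609.16606.

Haas, M., Holzmüller, D., von Luxburg, U. and Steinwart, I. (2023). Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. arXiv:2305.14077.

Jordan, M. I., Liu, K. and Ruan, F. (2021). On the self-penalization phenomenon in feature selection. arXiv:2110.05852.

Koehler, F., Zhou, L., Sutherland, D. J. and Srebro, N. (2021). Uniform convergence of interpolators: Gaussian width, norm bounds and benign overfitting. *Advances in Neural Information Processing Systems* 34.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Liang, T. and Rakhlin, A. (2020). Just interpolate: kernel "ridgeless" regression can generalize. *Annals of Statistics* 48, 1329–1347.

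Medvedev, M., Vardi, G. and Srebro, N. (2024). Overfitting behaviour of Gaussian kernel ridgeless regression: varying bandwidth or dimensionality. arXiv:2409.03891.

Mei, S., Misiakiewicz, T. and Montanari, A. (2022). Generalization error of random feature and kernel methods: hypercontractivity and kernel matrix concentration. *Applied and Computational Harmonic Analysis* 59, 3–84.

Ruan, F., Liu, K. and Jordan, M. I. (2025). A compositional kernel model for feature learning. arXiv:2509.14158.

Shamir, O. (2023). The implicit bias of benign overfitting. *Journal of Machine Learning Research* 24(113), 1–40.

Sloan, I. H. and Woźniakowski, H. (1998). When are quasi-Monte Carlo algorithms efficient for high dimensional integrals? *Journal of Complexity* 14, 1–33.

Yu, H., Wang, Y. and Zeng, D. (2021). A general framework of nonparametric feature selection in high-dimensional data. arXiv:2103.16438.

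Zhou, L., Koehler, F., Sutherland, D. J. and Srebro, N. (2021). Optimistic rates: a unifying theory for interpolation learning and regularization in linear regression. arXiv:2112.04470.
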